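\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rs}{R_{\rm scan}}
\newcommand{\es}{\mathsf{e}}

\title{Minimax variable selection and the exact efficiency\\ of the scan selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the pivotal variable selection problem, Butucea, Mammen, Ndaoud and Tsybakov showed that the Hamming risk of the scan selector is at most twice the minimax risk. They determined the order of the minimax risk under a monotone likelihood ratio when exact recovery is impossible, and left the other regime open. We give an explicit formula for this order that holds in all regimes and for all pairs of distributions. We also find the minimax risk with relative error tending to zero, uniformly over all models, whenever it tends to zero or to infinity. This replaces the factor 2 by the asymptotically exact factor of the model at hand. In light tail location models the factor for exact recovery has a closed form. It takes all values between 1 and 2, and equals 1 precisely when the signal is asymptotically at least twice the maximal noise level.
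\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_d$ be independent observations with values in a measurable space. Exactly $s$ of them, called relevant, have law $P_1$. The other $m=d-s$, called null, have law $P_0$. Here $1\le s<d$, and $P_0,P_1$ are arbitrary. We write $f_0,f_1$ for their densities with respect to a dominating measure, which is omitted from integrals, and we put $L=f_1/f_0\in[0,\infty]$ and $L_i=L(X_i)$.

The aim is to estimate the indicator vector $\eta$ of the relevant observations. It belongs to the set $\Theta_d(s)$ of binary vectors with $s$ ones. A {\it selector} is a possibly randomized statistic $\tilde\eta$ with values in $\{0,1\}^d$. Its loss is the Hamming distance $|\tilde\eta-\eta|$, and the minimax risk is
\[
R=\inf_{\tilde\eta}\sup_{\eta\in\Theta_d(s)}\E_\eta|\tilde\eta-\eta|.
\]
In asymptotic statements $s,P_0,P_1$ may depend on $d$, and {\it exact recovery} is said to be possible if $R\to0$.

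Two simple selectors serve as benchmarks. The {\it scan selector} keeps the $s$ largest likelihood ratios, with ties broken at random. Its risk is denoted by $\Rs$. The best {\it separable} selector, whose $j$th decision uses only $X_j$, thresholds $L_j$ at $m/s$. Its risk is
\[
\Psi=\Psi_{\rm sep}(d,s)=\int\min(sf_1,mf_0).
\]

This is the {\it pivotal selection problem} of \cite{BNST,BMNT}. The paper \cite{BNST} relates $\Psi$ to the minimax risk on the larger class of vectors with at most $s$ ones. The closest work to ours is that of Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT}. They identify the minimax selector on $\Theta_d(s)$ and obtain the inequality $\Rs\le2R$. Under the monotone likelihood ratio (MLR) property, they deduce that $R$ has the order of $\Psi$ when $\Psi$ exceeds a numerical constant. At the end of their Section 2 they ask for a characterization of this kind when exact recovery is possible. For the probability of wrong recovery the scan selector is exactly optimal, see \cite{GS,BMNT}.

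In Gaussian and related models, Abraham, Castillo and Roquain \cite{ACR} determine the minimax Hamming risk up to an additive error $o(s)$, and they study rates for large signals; see also \cite{Ghosh}. In compound decision theory, $\Psi-R$ is the gap between the simple and the equivariant envelopes of Hannan and Robbins \cite{HR}. Hannan and Huang \cite{HH} bound it by $O(\sqrt d)$ for a fixed pair $P_0,P_1$. The analogous gap for squared loss is treated in \cite{GR,HNW,LH}. Additive errors of these sizes are much larger than a risk that tends to zero.

The paper is organized as follows. Section \ref{sec:general} deals with arbitrary $P_0,P_1,s,d$. Let $\beta(x)$ be the expected number of misses of the coordinatewise Neyman--Pearson test that makes $x$ false selections on average, and let $J=\int_0^1\min(1,\beta(x))\,dx$. We answer the question of \cite{BMNT} by proving
\begin{equation}\label{i1}
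\tfrac18(2+\Psi)J\le R\le(2+\Psi)J .
\end{equation}
We remove the loss in the constants at both ends of the range by proving
\begin{equation}\label{i2}
\Psi-\sqrt{\Psi/2}\le R\le\Psi,
\qquad
0\le R-\E\,\psi\Big(\frac{V}{1+UV}\Big)\le28R^2 .
\end{equation}
Here $\psi(t)=s\int\min(f_1,tf_0)$, the variable $V$ is the sum of $L_j$ over the null observations, and $U$ is the sum of $1/L_i$ over $s-1$ relevant ones. The ratio $\Rs/R$ is then determined to first order both as $\Psi\to\infty$ and as $\Psi\to0$. For $\Psi$ of constant order we do not have a closed form for $R$. There we obtain \eqref{i1} and a sequence of approximations that converges uniformly over all models.

In Section \ref{sec:location} we evaluate the constants in light tail location models, where a second phase transition appears inside the region of exact recovery. Section \ref{sec:group} gives the consequences for group selection. The longer proofs are in the Appendix.

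\section{Minimax risk and scan selector in the pivotal selection problem}\label{sec:general}

We begin with the results that we improve. They are not used in our proofs. Statements of \cite{BMNT} are numbered as in the arXiv version.

\begin{theorem}[\cite{BMNT}, Theorems 4 and 8]\label{th:old}
Let $s\ge2$. If $L_1,\dots,L_d$ are a.s.\ distinct, then $R\le\Rs\le2R$. Suppose further that $f_0,f_1$ are Lebesgue densities on the line with common support and increasing ratio, that $(s-1)f_1=mf_0$ at some point, and that $s\le(d+2)/3$. If $(s-1)P_1(X\le t)=mP_0(X>t)\ge12$ for some $t$, then
\[
\tfrac1{20}\Psi_{\rm sep}(d-1,s-1)\le R\le\Psi_{\rm sep}(d,s).
\]
\end{theorem}

This theorem does not tell how much the scan selector loses in a given model. Moreover, its second part cannot be extended to small $\Psi$, since we shall see that $R$ can then have any order between $\Psi^2$ and $\Psi$.

We now fix notation. Let $\pi_j$ be the posterior probability that $\eta_j=1$ under the uniform prior on $\Theta_d(s)$, and let $\mathbb E$ be the expectation in this Bayes model. The Bayes selector $\eta^{**}_j=\mathbf 1(\pi_j\ge1/2)$ has constant risk by symmetry. It is therefore minimax \cite[Theorems 2 and 3]{BMNT}, and
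\begin{equation}\label{bayes}
R=\mathbb E\sum_{j=1}^d\min(\pi_j,1-\pi_j).
\end{equation}
The posterior is a conditional Bernoulli law, so the $\pi_j$ can be computed in polynomially many arithmetic operations by known recursions \cite{CDL}. The symbols $\PP$ and $\E$ without a subscript refer to the case where $X_1,\dots,X_s$ are the relevant observations.

Ties are handled through randomized $p$-values. With independent uniform variables $\zeta_i$, put
\[
W_i=\big[P_0(L>t)+\zeta_iP_0(L=t)\big]_{t=L_i},
\qquad
\ell(\alpha)=\inf\{t\ge0:P_0(L>t)\le\alpha\}.
\]
For a null observation, $W_i$ is uniform on $[0,1]$ and $L_i=\ell(W_i)$ a.s. For a relevant one, $W_i$ has density $\ell$ on $(0,1]$ and possibly an atom at $0$. Since $W_i<W_j$ implies $L_i\ge L_j$, the scan selector keeps the $s$ smallest $W_i$. This set is a.s.\ well defined. The function $\beta$ of the Introduction is
\[
\beta(x)=s\PP(W_1>x/m)=s\int_{x/m}^1\ell(\alpha)\,d\alpha,\qquad0\le x\le m.
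\]
It is continuous, convex and non-increasing. The function $\psi$ is concave and non-decreasing, $\psi(0)=0$, $\psi(m/s)=\Psi$, and
\begin{equation}\label{psi}
\psi(t)=s\E\min(1,t/L_1)=s\E\min(L_d,t)=\min_{0\le x\le m}\Big(\beta(x)+\frac{stx}{m}\Big).
\end{equation}
The last equality follows from $\psi(t)=s\int_0^1\min(\ell,t)$, which also shows that the minimum is attained at $x$ when $t=\ell(x/m)$. In particular $\Psi=\min_x(x+\beta(x))$. Looking at a minimizer, we get
\begin{equation}\label{small}
J\le\Psi,\qquad\beta(\Psi)\le\Psi .
\end{equation}

Our examples come from the {\it erasure model} on $\{0,1,*\}$, in which $P_i=(1-\varepsilon_i)\delta_i+\varepsilon_i\delta_*$ for $i=0,1$. The numbers of erased null and relevant observations are independent variables $N_0\sim{\rm Bin}(m,\varepsilon_0)$ and $N_1\sim{\rm Bin}(s,\varepsilon_1)$. Each erased observation has $\pi_j=N_1/(N_0+N_1)$. Thus, with $0/0=0$,
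\begin{equation}\label{erasure}
\Psi=\min(m\varepsilon_0,s\varepsilon_1),\qquad R=\E\min(N_0,N_1),\qquad\Rs=\E\frac{2N_0N_1}{N_0+N_1}.
\end{equation}

\subsection{The worst case for the scan selector}

We first find the best factor that does not depend on the distributions.

\begin{theorem}\label{th:worst}
Let $n=\max(s,m)$. For all $P_0,P_1$ we have $\Rs\le\frac{2n}{n+1}R$. For every pair $(d,s)$ this constant is the smallest possible.
\end{theorem}

\begin{proof}
The difference $\pi_i-\pi_j$ is a non-negative multiple of $f_1(X_i)f_0(X_j)-f_0(X_i)f_1(X_j)$. Given the data, we can therefore relabel so that $\pi_1\ge\dots\ge\pi_d$ and the scan selector keeps the first $s$ indices. As $\sum_j\pi_j=s$, its posterior loss is $2D$, where
\[
D=\sum_{j\le s}(1-\pi_j)=\sum_{j>s}\pi_j .
\]
Let $\Sigma$ be the sum in \eqref{bayes}. If $\pi_s<1/2$, then $\Sigma\ge D+\pi_s\ge(1+1/m)D$. If $\pi_{s+1}>1/2$, then $\Sigma\ge D+1-\pi_{s+1}\ge(1+1/s)D$. Otherwise $\Sigma=2D$. Taking expectations proves the bound.

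For sharpness we may assume $s\le m$, by symmetry. Take $\varepsilon_0=1$ and $\varepsilon_1\to0$ in \eqref{erasure}. Then $R=s\varepsilon_1$ and $\Rs\sim2ms\varepsilon_1/(m+1)$.
\end{proof}

In the arXiv version of \cite{BMNT}, the factor 2 is derived from Lemma 2 there, which implies that $\eta^{**}$ selects at most $s$ variables. That intermediate claim is not correct. For $s=2$ and likelihood ratios close to $(1,1,1,0,\dots,0)$, three of the $\pi_j$ are close to $2/3$. Theorem \ref{th:worst} confirms the factor 2 by another argument. It also shows that a substantially smaller factor has to depend on the model.

\subsection{Optimal comparison with the best separable selector}

The next theorem gives the smallest and the largest value of $R$ compatible with given $d,s,\Psi$. Its proof adapts the erasure decomposition of a channel, a standard device in coding theory \cite{RU}.

\begin{theorem}\label{th:large}
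Let $N_0\sim{\rm Bin}(m,\Psi/m)$ and $N_1\sim{\rm Bin}(s,\Psi/s)$ be independent. Then
\[
\E\min(N_0,N_1)\le R\le\Psi .
\]
For all $d,s$ and every value $\Psi\in[0,\min(s,m)]$, each bound is attained by some pair $P_0,P_1$. In particular,
\begin{equation}\label{large}
R\ge\max\Big\{\Psi-\sqrt{\Psi/2},\ (1-e^{-\Psi})^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is clear. For the lower bound let $\Psi>0$, and consider the density $g=\min(sf_1,mf_0)/\Psi$. There are densities $g_0,g_1$ such that
\[
f_0=(1-\Psi/m)g_0+(\Psi/m)g,\qquad f_1=(1-\Psi/s)g_1+(\Psi/s)g .
\]
Start from the erasure model with $\varepsilon_0=\Psi/m$ and $\varepsilon_1=\Psi/s$, and replace the symbols $0,1,*$ by independent draws from $g_0,g_1,g$. This produces data from the given model. So every selector for the given model yields a randomized selector with the same risk in the erasure model. The lower bound and its attainment now follow from \eqref{erasure}. If $s\le m$, the upper bound is attained for $\varepsilon_0=1$ and $\varepsilon_1=\Psi/s$. The case $s>m$ is symmetric.

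Finally, $\E\min(N_0,N_1)=\Psi-\frac12\E|N_0-N_1|$, where $N_0-N_1$ is centered with variance at most $2\Psi$. Also $\E\min(N_0,N_1)\ge\PP(N_0\ge1)\PP(N_1\ge1)$. This gives \eqref{large}.
\end{proof}

Thus $R\sim\Psi$ whenever $\Psi\to\infty$, and exact recovery is possible if and only if $\Psi\to0$. The assumptions in the second part of Theorem \ref{th:old} imply $\Psi\ge12$. In that case \eqref{large} gives the constant $0.79$ in place of $1/20$.

The factor lost by the scan selector in this regime follows as well. Let $x_*$ solve $\beta(x_*)=x_*$, so that $\Psi/2\le x_*\le\Psi$. Let $M_0$ and $M_1$ be the numbers of false selections and of misses of the selector $\mathbf 1(W_i\le x_*/m)$. They are independent binomials with mean $x_*$. Let $K$ be the number of misses of the scan selector. It equals its number of false selections, so $\Rs=2\E K$. The two selected sets are nested, hence $K$ lies between $M_0$ and $M_1$. Therefore $|\Rs-2x_*|\le\E|M_0-M_1|\le\sqrt{2x_*}$, and
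\begin{equation}\label{ratio-large}
\frac{\Rs}{R}=\frac{2x_*}{\Psi}+O(\Psi^{-1/2})\quad\text{as }\Psi\to\infty .
\end{equation}

\subsection{Order of the minimax risk in all regimes}

Let $p=\PP(K\ge1)$. The scan selector maximizes the posterior probability of the support. So $p$ is the Bayes probability of wrong recovery (cf.\ \cite{GS,BMNT}), and $R\ge p$. The variable $m\min_{j>s}W_j$ has density $w(x)=(1-x/m)^{m-1}$ on $[0,m]$. Consequently,
\begin{equation}\label{p}
p=\int_0^mw(x)H(x)\,dx,\qquad H(x)=1-\big(1-\beta(x)/s\big)^s .
\end{equation}

\begin{lemma}\label{lem:scan}
We have $(1-e^{-1})^2J\le p\le J$ and $2p\le\Rs\le2p/(1-p)$.
\end{lemma}

The proof is in Appendix \ref{app:A}. The quantity $J$ is a relative of the random coding union bound \cite{PPV}, and the last inequality is an instance of the van den Berg--Kesten principle \cite{BK}.

\begin{theorem}\label{th:all}
For all $P_0,P_1$ and $1\le s<d$,
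\[
\tfrac18(2+\Psi)J\le R\le\min(\Psi,\Rs)\le(2+\Psi)J .
\]
\end{theorem}

\begin{proof}
Put $R'=\min(\Psi,\Rs)$. By Lemma \ref{lem:scan}, $(1-p)R'\le2p$. Hence $R'\le p(2+R')\le J(2+\Psi)$.

If $\Psi\le1.18$, then $R\ge p\ge0.399J\ge(2+\Psi)J/8$. For $\Psi\ge1.18$, the function $\Psi-\sqrt{\Psi/2}-(2+\Psi)/8$ is increasing, and it is positive at $1.18$. We conclude by \eqref{large} and $J\le1$.
\end{proof}

Both $\Psi$ and $J$ are read off the error curve $\beta$ of the separable selectors. The first is the minimum of $x+\beta(x)$, and the second is the area under the curve inside the unit square. For $\Psi\ge2$ we have $J=1$. When exact recovery is possible, $R$ has the order of $J$.

\subsection{Asymptotically exact expression for the minimax risk}

Under $\PP$, the variables $u_i=1/L_i$ ($i\le s$) and $v_j=L_{s+j}$ ($j\le m$) are a.s.\ finite. Put $u=(u_1,\dots,u_s)$, $u'=(u_2,\dots,u_s)$ and $v=(v_1,\dots,v_m)$. Let $\es_k$ be the $k$th elementary symmetric polynomial, with $\es_0=1$ and $\es_k=0$ if $k$ is negative or exceeds the number of variables. Then $U=\es_1(u')$ and $V=\es_1(v)$. For $r\ge1$ define
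\[
A_r=\sum_{k=1}^r\es_{k-1}(u')\es_k(v),\qquad
B_r=\sum_{k=0}^r\es_k(u')\es_k(v),\qquad
T_r=\frac{A_r}{B_r},\qquad
\Phi_r=\E\,\psi(T_r).
\]
In particular $T_1=V/(1+UV)$. In general, $T_r$ depends only on the first $r$ power sums of $u'$ and $v$, which are sums of i.i.d.\ variables. We write $A,B,T$ for $r=\infty$.

\begin{lemma}\label{lem:rep}
We have $(1-\pi_1)/\pi_1=u_1T$ $\PP$-a.s., and $R=\E\,\psi(T)$. Moreover $T_r\le T\le V$ for all $r$.
\end{lemma}

\begin{proof}
Consider the support obtained from $\{1,\dots,s\}$ by exchanging a set $I$ of relevant indices for a set $s+I'$ of null indices, where $|I|=|I'|$. Its posterior weight relative to $\{1,\dots,s\}$ is $\prod_{i\in I}u_i\prod_{j\in I'}v_j$. These weights sum to $B$ over $I\not\ni1$ and to $u_1A$ over $I\ni1$. This proves the first claim. By \eqref{bayes} and symmetry,
\[
R=\sum_j\mathbb E\Big[\eta_j\min\Big(1,\frac{1-\pi_j}{\pi_j}\Big)\Big]=s\E\min(1,u_1T)=\E\,\psi(T),
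\]
since $u_1$ is independent of $T$.

Newton's inequalities give $\es_{k-1}(u')\es_l(u')\le\es_k(u')\es_{l-1}(u')$ for $k\le l$. Multiply by $\es_k(v)\es_l(v)$ and sum over $k\le r<l$. This gives $A_r(B-B_r)\le B_r(A-A_r)$, that is, $T_r\le T$. Finally, $\es_k(v)\le V\es_{k-1}(v)$ implies $A\le VB$.
\end{proof}

The next theorem is the main result of the paper. It bounds the error of replacing $T$ by $T_r$, with no further dependence on the dimensions or the distributions.

\begin{theorem}\label{th:main}
For all $P_0,P_1$, all $1\le s<d$ and all $r\ge1$,
\begin{equation}\label{main}
0\le R-\Phi_r\le\frac1\pi\sum_{k>r}\Big(e^2\min\Big\{\Phi_1,\frac{2\Psi}{k}\Big\}\Big)^k .
\end{equation}
In particular,
\begin{gather}
0\le R-\Phi_1\le28R^2,\label{main1}\\
\big(1-4/\sqrt r\,\big)R\le\max\big\{\Phi_r,\ \Psi-\sqrt{\Psi/2}\,\big\}\le R.\label{main2}
\end{gather}
\end{theorem}

The proof is in Appendix \ref{app:A}. It splits the sample into independent parts by a random coloring, an idea borrowed from the color-coding method \cite{AYZ}.

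By \eqref{main1}, $R\sim\Phi_1$ along every sequence of models in which exact recovery is possible. The order $R^2$ of the remainder cannot be improved: for $s=m=2$ and $\varepsilon_0=1$, the erasure model gives $R-\Phi_1=R^2/6$. Combining \eqref{main1} with Lemma \ref{lem:scan} yields the counterpart of \eqref{ratio-large},
\begin{equation}\label{ratio-small}
\frac{\Rs}{R}=\frac{2p}{\Phi_1}+O(R)\quad\text{as }\Psi\to0,\ \Psi>0 .
\end{equation}
The constants implied in \eqref{ratio-large} and \eqref{ratio-small} are absolute.

\subsection{Explicit constants for regular error curves}

We now compute the limit in \eqref{ratio-small} in two situations. In the first, a typical error confuses one relevant observation with one null observation. In the second, a relevant observation falls among many null ones. Define $\beta^*(y)=\min\{x:\beta(x)\le y\}$. For $0<\gamma<1$ put
\begin{equation}\label{kappa}
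\kappa(\gamma)=\frac{2\,\Gamma(1+\rho)}{\Gamma(1-\rho)^{\gamma}},\qquad\text{where }\rho=\frac1{1+\gamma},
\end{equation}
and set $\kappa(0)=2$. The function $\kappa$ is continuous on $[0,1)$ and tends to $1$ as $\gamma\to1$.

\begin{theorem}\label{th:regular}
Consider a sequence of models with $\Psi>0$ and $\Psi\to0$.

{\rm(i)} If $\beta(\delta)+\beta^*(\delta)=o(J)$ for every $\delta\in(0,1)$, then $R\sim\Rs\sim2J$.

{\rm(ii)} Let $m\to\infty$ and $\beta(1)>0$. Suppose that there are $0\le\gamma\le\gamma'<1$ such that $\beta(x)/\beta(1)\to x^{-\gamma}$ for every $x>0$, and $\beta(x)\le\beta(1)x^{-\gamma'}$ on $(0,1]$ for all large $d$. Then
\[
\Rs\sim2\Gamma(1-\gamma)\beta(1),\qquad R\sim\frac{2\Gamma(1-\gamma)}{\kappa(\gamma)}\,\beta(1).
\]
Moreover, $1<\kappa(\gamma)<2$ for $0<\gamma<1$.
\end{theorem}

The proof is in Appendix \ref{app:A}. For $s=1$, the split into two cases corresponds to the critical rate in the error probability of orthogonal signals and random codes \cite{Gallager}. Exact asymptotics of random coding error probabilities, the analogues of $p$, are known \cite{Honda}. The new point is the behavior of the Hamming risk $R$. In case (ii) it depends on the sum of all null likelihood ratios, which has a stable limit, whereas $\Rs$ depends only on their maximum.

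\section{Exact constants in light tail location models}\label{sec:location}

Consider the model $X_i=\mu_i+\sigma\xi_i$, $i=1,\dots,d$. The $\xi_i$ are i.i.d.\ with the Subbotin density proportional to $e^{-|x|^\nu/\nu}$, where $\nu>1$ is fixed. The Gaussian case is $\nu=2$. Put $G(x)=\PP(\xi_1>x)$. As in \cite{BMNT}, the mean belongs to the class $\Theta_d(s,a)$ of vectors with $s$ components at least $a>0$ and all others equal to zero. Let $\bar R$ be the minimax Hamming risk of estimating the support over this class. Let $\bar R_{\rm scan}$ be the maximal risk of the selector that keeps the $s$ largest $X_i$.

The quantities of Section \ref{sec:general} now refer to the laws $P_0$ of $\sigma\xi_1$ and $P_1$ of $a+\sigma\xi_1$. This pair has an increasing likelihood ratio, so that
\[
\beta(x)=sG\big(a/\sigma-G^{-1}(x/m)\big).
\]
The condition $\Psi\to0$ of exact recovery holds, for example, if $a\ge(1+\epsilon)\sigma\{(\nu\log m)^{1/\nu}+(\nu\log s)^{1/\nu}\}$ for a fixed $\epsilon>0$ and $m\to\infty$. The expression in braces is the threshold found in \cite{BMNT}.

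\begin{theorem}\label{th:location}
Let $d\to\infty$, $1\le s\le d/2$ and $\Psi\to0$. Assume that
\[
\frac{a}{\sigma(\nu\log d)^{1/\nu}}\to\lambda\in[1,\infty].
\]

{\rm(i)} If $\lambda<2$ and $\gamma=(\lambda-1)^{\nu-1}$, then
\[
\bar R\sim\frac{2\Gamma(1-\gamma)}{\kappa(\gamma)}\;s\,G\big(a/\sigma-G^{-1}(1/m)\big),
\qquad\frac{\bar R_{\rm scan}}{\bar R}\to\kappa(\gamma)>1 .
\]

{\rm(ii)} If $\lambda\ge2$, then $\bar R\sim\bar R_{\rm scan}\sim2J$. If $\lambda>2$, then also $J\sim sm\,\PP(\xi_1-\xi_2>a/\sigma)$.
\end{theorem}

The proof is in Appendix \ref{app:B}. By \eqref{small}, $\Psi\to0$ forces $\beta(1)\to0$, so every limit point $\lambda$ is at least $1$. Up to passing to subsequences, the theorem therefore covers the whole region of exact recovery for $s\le d/2$. In this region the scan selector is asymptotically minimax with the exact constant if and only if $\lambda\ge2$.

As an illustration, take Gaussian noise and a fixed $s$. For $\lambda=3/2$, the scan selector loses the factor $2\Gamma(5/3)/\sqrt{\Gamma(1/3)}\approx1.10$. For $\lambda=3$ it loses nothing, and
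\[
\bar R\sim2sm\,G\big(a/(\sigma\sqrt2)\big)=d^{-7/2+o(1)} .
\]
The best separable selector then has the much larger risk $\Psi=d^{-16/9+o(1)}$.

\section{Minimax risk of grouped variable selection}\label{sec:group}

Let $Y_j=\theta_j+\sigma\xi_j$, $j=1,\dots,d$, where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^k$. Exactly $s$ of the vectors $\theta_j$ are non-zero, and these have Euclidean norm at least $a$. Let $R_{\rm gr}$ be the minimax Hamming risk of selecting them. In \cite{BMNT}, the critical values of $a$ are found up to constant factors. Our results determine the risk itself, for every $a$.

\begin{corollary}\label{cor:group}
Compute $\Psi$ and $J$ for the laws $P_0$ of $\|\sigma\xi_1\|^2$ and $P_1$ of $\|\theta+\sigma\xi_1\|^2$, where $\|\theta\|=a$. For all $k\ge1$, $1\le s<d$ and $a>0$,
\[
\tfrac18(2+\Psi)J\le R_{\rm gr}\le(2+\Psi)J,
\qquad
\Psi-\sqrt{\Psi/2}\le R_{\rm gr}\le\Psi .
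\]
\end{corollary}

\appendix
\section{Proofs for Section \ref{sec:general}}\label{app:A}

\noindent\textbf{Proof of Lemma \ref{lem:scan}.}
The function $H$ in \eqref{p} is non-increasing and satisfies
\[
(1-e^{-1})\min(1,\beta)\le H\le\min(1,\beta).
\]
Since $w$ is a probability density bounded by $1$, we get $p\le\int_0^1H\le J$. For $0\le x<1$ we have $\log w(x)\ge-(m-1)x/(m-x)\ge-x$. Chebyshev's inequality for two non-increasing functions then gives
\[
p\ge\int_0^1e^{-x}H(x)\,dx\ge(1-e^{-1})\int_0^1H\ge(1-e^{-1})^2J .
\]

For the second claim it suffices to show that $\PP(K\ge k+1)\le p\,\PP(K\ge k)$ for $1\le k<\min(s,m)$. Let $x$ be the $k$th smallest null $p$-value and $y$ the $k$th largest relevant one. Almost surely, $K\ge k$ if and only if $x<y$. Condition on such a pair $x<y$, and recall that the laws of the $p$-values have no atoms in $(0,1]$. The $s-k$ smaller relevant values form an i.i.d.\ sample from their law conditioned to lie below $y$. Independently, the $m-k$ larger null values form an i.i.d.\ sample from their law conditioned to lie above $x$. We have $K\ge k+1$ if and only if the maximum of the first sample exceeds the minimum of the second. Both the conditioning and the reduced sample sizes lower the probability of this event, so it is at most $p$. \qed

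\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}
Lemma \ref{lem:rep} and the monotonicity of $\psi$ give $\Phi_r\le R$. For the upper bound, put
\[
Z=\sum_{k\ge0}\es_k(u)\es_k(v)=B+u_1A,\qquad\omega_k=\E\,\frac{\es_k(u)\es_k(v)}{Z}.
\]
Thus $\omega_k$ is the probability that a draw from the posterior misses exactly $k$ relevant indices.

\smallskip
{\it Step 1: reduction to $\omega_k$.} For $x,y\ge0$,
\[
\min(1,x+y)-\min(1,x)\le\frac{2y}{1+x+y}.
\]
This is clear if $x\ge1$ or $x+y\le1$. In the remaining case the left side is $1-x$, while the right side increases in $y$ and equals $1-x$ at $y=1-x$.

Take $x=u_1A_r/B$ and $y=u_1(A-A_r)/B$. Then $u_1T=x+y$, $u_1T_r\ge x$ and $1+x+y=Z/B$. By \eqref{psi} and Lemma \ref{lem:rep},
\begin{equation}\label{step1}
R-\Phi_r\le2s\sum_{k>r}\E\,\frac{u_1\es_{k-1}(u')\es_k(v)}{Z}=2\sum_{k>r}k\,\omega_k .
\end{equation}
The equality holds because $u_1,\dots,u_s$ are exchangeable and each monomial of $\es_k(u)$ contains $k$ of them.

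\smallskip
{\it Step 2: random coloring.} Fix $k$. Give the $d$ indices independent uniform colors from $\{1,\dots,k\}$, independently of the data, and write ${\rm E}_{\rm col}$ for the average over colorings. Let $U_c$ be the sum of those of $u_1,\dots,u_s$ that have color $c$, and define $V_c$ from $v_1,\dots,v_m$ in the same way. A given set of $k$ indices receives all $k$ colors with probability $k!/k^k$. Hence
\[
{\rm E}_{\rm col}\prod_{c=1}^kU_cV_c=\Big(\frac{k!}{k^k}\Big)^2\es_k(u)\es_k(v).
\]
For every coloring we have $Z\ge\prod_c(1+U_cV_c)$, because the expansion of the product consists of distinct monomials of $Z$. For a fixed coloring, the pairs $(U_c,V_c)$ are independent. Therefore
\begin{equation}\label{step2}
\omega_k\le\Big(\frac{k^k}{k!}\Big)^2{\rm E}_{\rm col}\prod_{c=1}^kq_c,
\qquad q_c=\E\,\frac{U_cV_c}{1+U_cV_c}.
\end{equation}

\smallskip
{\it Step 3: two bounds on $q_c$.} Since $U_c\le u_1+U$ and $V_c\le V$, exchangeability gives
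\[
q_c\le\E\,\frac{(u_1+U)V}{1+(u_1+U)V}=s\E\,\frac{u_1V}{1+UV+u_1V}=s\E\,\frac{u_1T_1}{1+u_1T_1}\le\Phi_1 .
\]
Next, let $s_c$ and $m_c$ be the numbers of relevant and null indices of color $c$. We have $\min(1,xy)\le\min(1,x)+\min(1,y)$, and $\min(1,\cdot)$ is subadditive. By \eqref{psi},
\[
q_c\le\E\min\Big(1,\frac msU_c\Big)+\E\min\Big(1,\frac smV_c\Big)\le\Psi\Big(\frac{s_c}s+\frac{m_c}m\Big).
\]
So $\sum_cq_c\le2\Psi$, and $\prod_cq_c\le(2\Psi/k)^k$ by the inequality between the arithmetic and geometric means. Stirling's bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$ gives $2k(k^k/k!)^2\le e^{2k}/\pi$. Inserting these bounds into \eqref{step2} and \eqref{step1} proves \eqref{main}.

\smallskip
{\it Step 4: consequences.} If $\Phi_1\le1/20$, then \eqref{main} gives
\[
R-\Phi_1\le\frac{e^4\Phi_1^2}{\pi(1-e^2/20)}\le28R^2 .
\]
Otherwise $R>1/20$, and $R-\Phi_1\le R\le20R^2$. This proves \eqref{main1}.

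In \eqref{main2} only the first inequality remains to be proved, and we may assume $r\ge16$. If $\Psi\ge r/30$, then
\[
\Psi-\sqrt{\Psi/2}\ge\big(1-\sqrt{15/r}\,\big)\Psi\ge\big(1-4/\sqrt r\,\big)R .
\]
If $\Psi<r/30$, then $2e^2\Psi/k\le1/2$ for $k>r$. The $k$th term of the sum in \eqref{main} is then at most $e^2\Phi_12^{1-k}$. Hence $R-\Phi_r\le5\cdot2^{-r}R\le4R/\sqrt r$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:regular}.}
In both parts we use the following consequence of \eqref{psi} and subadditivity:
\begin{equation}\label{U}
\E\min(1,tU)\le\psi(t),\qquad t\ge0 .
\end{equation}

{\it Part} (i). By Lemma \ref{lem:scan} and \eqref{small}, $R\le\Rs\le2J/(1-J)\sim2J$. It is therefore enough to show that in every model, for $0<\delta\le1/3$,
\begin{equation}\label{pair}
R\ge2(1-3\delta)\big(J-\beta(\delta)-2\beta^*(\delta)\big).
\end{equation}
Put $x_0=2\beta^*(\delta)$. If $x_0\ge\delta$, then $J\le\delta+\beta(\delta)$ makes \eqref{pair} trivial. Assume $x_0<\delta$.

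Let $M=\max_jv_j=\ell(\min_{j>s}W_j)$. We have $T_1\ge M/(1+UM)$, and concavity of $\psi$ gives $\psi(T_1)\ge\psi(M)/(1+UM)$. Since $U$ and $M$ are independent, \eqref{U} implies
\[
R\ge\Phi_1\ge\E\big[\psi(M)(1-\psi(M))_+\big].
\]
When $m\min_{j>s}W_j=x$, formula \eqref{psi} gives $\psi(M)=\beta(x)-x\beta'(x)$, for almost every $x$. By convexity $-x\beta'(x)\le2(\beta(x/2)-\beta(x))$. So $\psi(M)\le2\beta(x/2)\le2\delta$ for $x\ge x_0$. Also $w\ge1-\delta$ on $[0,\delta]$. Integrating by parts, we find
\[
R\ge(1-3\delta)\int_{x_0}^\delta\big(\beta(x)-x\beta'(x)\big)dx\ge(1-3\delta)\Big(2\int_{x_0}^\delta\beta-\delta\beta(\delta)\Big).
\]
Since $J\le x_0+\int_{x_0}^\delta\beta+(1-\delta)\beta(\delta)$, this proves \eqref{pair}.

\smallskip
{\it Part} (ii). By \eqref{small}, $\beta(x)\to0$ for every $x>0$. Hence $H(x)/\beta(1)\to x^{-\gamma}$. We also have $w(x)\to e^{-x}$, and $w(x)H(x)/\beta(1)\le e^{-x/2}\max(1,x^{-\gamma'})$ for large $d$. Dominated convergence in \eqref{p} gives $p\sim\Gamma(1-\gamma)\beta(1)$. The formula for $\Rs$ follows from Lemma \ref{lem:scan}.

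To evaluate $R$, put $\rho=1/(1+\gamma)$, $\tau=m\beta(1)/s$ and $\tilde\psi(t)=\psi(\tau t)/\beta(1)$. By \eqref{psi},
\begin{equation}\label{tpsi}
\tilde\psi(t)=\min_{0\le x\le m}\Big(\frac{\beta(x)}{\beta(1)}+tx\Big)=m\E\min(v_1/\tau,t).
\end{equation}
The monotone functions $\beta/\beta(1)$ converge locally uniformly on $(0,\infty)$. For fixed $t>0$, the minimizer in \eqref{tpsi} is at most $1+1/t$, and restricting to $x\ge\epsilon$ raises the minimum by at most $t\epsilon$. Hence
\[
\tilde\psi(t)\to\inf_{x>0}(x^{-\gamma}+tx)=Ct^{1-\rho},\qquad C=\rho^{-\rho}(1-\rho)^{-(1-\rho)},
\]
with $C=1$ if $\gamma=0$. By monotonicity this convergence is locally uniform on $(0,\infty)$. Taking $x=\min(1,t^{-1/(1+\gamma')})$ in \eqref{tpsi}, we also get
\begin{equation}\label{dom}
\tilde\psi(t)\le2\max(1,t)^q,\qquad q=\gamma'/(1+\gamma')<1/2 .
\end{equation}

For $z>0$ and $y\ge0$ we have $1-e^{-zy}=z^2\int_0^\infty e^{-zt}\min(y,t)\,dt$. Thus, by \eqref{tpsi} and \eqref{dom},
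\[
m\E\big(1-e^{-zv_1/\tau}\big)=z^2\int_0^\infty e^{-zt}\tilde\psi(t)\,dt\to cz^\rho,\qquad c=C\,\Gamma(2-\rho).
\]
So $V/\tau$ converges in law to the positive stable variable $S$ with Laplace transform $\exp(-cz^\rho)$. If $\gamma=0$, then $S=1$. By \eqref{U}, $\E\min(1,\tau U)\le\psi(\tau)\le2\beta(1)\to0$. Hence $UV\to0$ in probability. Since $V/(1+UV)\le T\le V$, the variable $T/\tau$ also converges in law to $S$.

For $t\ge1$, Markov's inequality, subadditivity and \eqref{tpsi} give $\PP(V/\tau>t)\le\tilde\psi(t)/t\le2t^{q-1}$. As $q<1/2$, it follows that $\E(V/\tau)^{1/2}$ is bounded, and so $\max(1,V/\tau)^q$ is uniformly integrable. By Lemma \ref{lem:rep} and \eqref{dom},
\[
R/\beta(1)=\E\,\tilde\psi(T/\tau)\to C\,\E S^{1-\rho}.
\]
If $\gamma=0$ the limit is $1$, as claimed. For $\gamma>0$ we use the moments of the stable law,
\[
\E S^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{1-e^{-cz^\rho}}{z^{1+\alpha}}\,dz=c^{\alpha/\rho}\,\frac{\Gamma(1-\alpha/\rho)}{\Gamma(1-\alpha)},\qquad0<\alpha<\rho .
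\]
Take $\alpha=1-\rho=\gamma\rho$ and note that $C^{1+\gamma}=\rho^{-1}(1-\rho)^{-\gamma}$. This gives
\[
C\,\E S^{1-\rho}=\frac{C^{1+\gamma}\,\Gamma(2-\rho)^\gamma\,\Gamma(1-\gamma)}{\Gamma(\rho)}=\frac{\Gamma(1-\rho)^\gamma\,\Gamma(1-\gamma)}{\Gamma(1+\rho)}=\frac{2\Gamma(1-\gamma)}{\kappa(\gamma)} .
\]

It remains to bound $\kappa(\gamma)$ for $0<\gamma<1$. We have $\kappa(\gamma)<2$ because $\Gamma(1+\rho)<1<\Gamma(1-\rho)$. For the other bound let $\phi(y)=y\log(\sqrt\pi\,\Gamma(y))$. Convexity of $\log\Gamma$ gives $y(\log\Gamma)'(1+y)\ge\log\Gamma(1+y)$. Since $\Gamma>0.885$ on $(0,\infty)$,
\[
\phi'(y)\ge\log\frac{\sqrt\pi\,\Gamma(1+y)^2}{ey}>0,\qquad0<y\le1/2 .
\]
Hence $\phi(1-\rho)<\phi(1/2)=\log\sqrt\pi$, which means that $\Gamma(1-\rho)^\gamma<\sqrt\pi$. Finally $\sqrt\pi=2\Gamma(3/2)<2\Gamma(1+\rho)$, so $\kappa(\gamma)>1$. \qed

\section{Proofs for Sections \ref{sec:location} and \ref{sec:group}}\label{app:B}

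\noindent\textbf{Proof of Theorem \ref{th:location}.}
We may take $\sigma=1$. The class $\Theta_d(s,a)$ contains the pivotal problem. Increasing a relevant observation cannot increase the loss of the scan selector. Therefore
\begin{equation}\label{sandwich}
R\le\bar R\le\bar R_{\rm scan}=\Rs .
\end{equation}

Let $h=-G'/G$ be the hazard rate of the noise. It is non-decreasing by log-concavity, and $h(y)\sim y^{\nu-1}$ as $y\to\infty$. With $b(x)=G^{-1}(x/m)$, differentiation gives
\[
\gamma_d(x):=-\frac{x\beta'(x)}{\beta(x)}=\frac{h(a-b(x))}{h(b(x))},\qquad0<x<m .
\]
This function is non-decreasing in $x$. For fixed $x$ we have $b(x)\sim(\nu\log d)^{1/\nu}$, and hence $\gamma_d(x)\to(\lambda-1)^{\nu-1}$. When $\lambda=1$, this follows from the bound $h(a-b(x))\le h(\epsilon b(x))$, valid for any $\epsilon>0$ and all large $d$.

\smallskip
{\it Part} (i). We have $\beta(x)/\beta(1)=\exp(-\int_1^x\gamma_d(y)\,dy/y)$. This tends to $x^{-\gamma}$, and it is at most $x^{-\gamma_d(1)}$ for $x\le1$. So Theorem \ref{th:regular}(ii) applies. By \eqref{sandwich}, it remains to prove that $\bar R\le R+o(\beta(1))$.

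We use the selector $\eta^{**}$ of the pivotal problem, and let $\mu\in\Theta_d(s,a)$ have support $\{1,\dots,s\}$. A null index $j$ is selected if and only if
\[
L_j\ge\es_s\big((L_i)_{i\ne j}\big)\big/\es_{s-1}\big((L_i)_{i\ne j}\big).
\]
The derivative of this ratio in one of its arguments has the sign of $\es_{s-1}^2-\es_s\es_{s-2}$, evaluated at the other arguments. It is non-negative by Newton's inequalities. As $L$ is increasing, the expected number of false selections is largest when all non-zero $\mu_i$ equal $a$.

By Lemma \ref{lem:rep}, the index $1$ is missed if and only if $L_1<T$, and this implies $L_1<V$. These are algebraic facts, so they hold for any $\mu$ and similarly for the other relevant indices. Put $\varphi(t)=sP_1(L<t)$. The expected number of misses equals $\E\varphi(T)$ in the pivotal problem, and it is at most $\E\varphi(V)$ for every $\mu$. Consequently,
\[
\bar R\le R+\E\varphi(V)-\E\varphi(T).
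\]

We have $\varphi(t)=\psi(t)-t\psi'(t)\le\psi(t)$, where $\psi'(t)=sP_0(L\ge t)$. Derivatives of concave functions converge when the functions converge to a differentiable limit. In the notation of the preceding proof, it follows that $\varphi(\tau t)/\beta(1)\to\rho Ct^{1-\rho}$, locally uniformly by monotonicity. The uniform integrability established there shows that $\E\varphi(V)/\beta(1)$ and $\E\varphi(T)/\beta(1)$ both tend to $\rho C\,\E S^{1-\rho}$. This proves (i).

\smallskip
{\it Part} (ii). Now $\lim_d\gamma_d(x)\ge1$ for every $x>0$. For $0<x<\delta<1$ we have $\beta(x)\ge\beta(\delta)(\delta/x)^{\gamma_d(x)}$, and $\beta(x)\to0$ by \eqref{small}. Fatou's lemma gives
\[
\liminf_d\frac{J}{\beta(\delta)}\ge\int_0^\delta\frac\delta x\,dx=\infty .
\]
The inverse of $\beta$ is $\beta^*(y)=mG(a-G^{-1}(y/s))$, $0<y<s$. Since $s\le m$, we have $G^{-1}(y/s)\le b(y)$, so that
\[
-\frac{y(\beta^*)'(y)}{\beta^*(y)}=\frac{h(a-G^{-1}(y/s))}{h(G^{-1}(y/s))}\ge\gamma_d(y).
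\]
Moreover $J=\int_0^1\min(1,\beta^*(y))\,dy$, and $\beta^*(y)\to0$ for every $y>0$ by \eqref{small}. The same argument gives $J/\beta^*(\delta)\to\infty$. Theorem \ref{th:regular}(i) and \eqref{sandwich} yield $\bar R\sim\bar R_{\rm scan}\sim2J$.

Finally, let $\lambda>2$, so that $\lim_d\gamma_d(1)>1$. The total area under $\beta$ is
\[
\int_0^m\beta=sm\,\PP(W_1>W_d)=sm\,\PP(\xi_1-\xi_2>a).
\]
The part of this area outside the unit square is at most
\[
\int_1^m\beta+\int_1^s\beta^*\le\frac{\beta(1)+\beta^*(1)}{\gamma_d(1)-1}=o(J).
\]
This proves the last claim. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:group}.}
Draw the support uniformly, and draw the non-zero $\theta_j$ independently and uniformly from the sphere of radius $a$. Under this prior the directions $Y_j/\|Y_j\|$ are independent of the norms and of the support. The Bayes risk is therefore the minimax risk $R$ of the pivotal problem for $X_j=\|Y_j\|^2$, and $R_{\rm gr}\ge R$.

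The ratio of a non-central to the central chi-square density is a power series with positive coefficients, hence increasing. So the scan selector keeps the $s$ largest $X_j$, and the best separable selector thresholds the $X_j$. Neither loss can increase when a relevant $X_j$ increases. The law of $X_j$ is stochastically increasing in $\|\theta_j\|$. Thus $R_{\rm gr}\le\min(\Psi,\Rs)$, and the result follows from Theorems \ref{th:large} and \ref{th:all}. \qed

\end{document}
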